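# Noise-driven amplitude transitions can keep certainty calibrated in a mistuned ring attractor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amplitude of an activity bump may encode the certainty of a remembered angle. To serve as a posterior precision, it must fall at a prescribed slow rate as the memory ages. We ask how accurately a circuit must be tuned for this to happen, in the limit of long delays $T$, weak neural noise $\epsilon$, and a bounded number of precise cues. The answer involves the scale
$$\delta_c\asymp T^{-1}+\epsilon^{3/5}\big[\log(2+T\epsilon^{3/5})\big]^{-2/5}.$$
For every finite Fourier kernel with a nondegenerate threshold-linear bump, we construct staircase firing rates whose amplitude tracks the precision of the estimate under spatially symmetric parameter errors of size $o(\delta_c)$. The decay is produced by noise-driven hops between amplitude states. When bump wandering is negligible relative to cue noise, the network is asymptotically a Kalman filter. For cosine coupling and cosine noise correlations we prove the converse: no bounded nondecreasing firing rate is calibrated or Bayes-optimal over a range of gains unless the width of that range is $o(\delta_c)$. In that model, tolerating errors much larger than $1/T$ requires both noise and a diverging number of metastable amplitudes.

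## I. INTRODUCTION

Working memory for an angle is commonly attributed to a bump of persistent activity, whose position stores the estimate and whose wandering produces recall errors [1,2]. Subjects also know something about the size of these errors, and they use that knowledge when combining a memory with other information [3]. Bump amplitude is a natural carrier for it. If amplitude is proportional to precision, then adding a new input to the bump weights old and new evidence as Bayes' rule prescribes [4]. Attractor networks built on this principle approximate the Kalman filter [5,6].

Graded amplitudes are hard to maintain. Carroll, Josić, and Kilpatrick [7] obtained a continuum of them by tuning the gain of a piecewise linear firing rate. As in any line attractor [8], the gain must then be accurate to order $1/T$ over a delay of $T$ neural time constants. Discrete attractors remove this sensitivity in neural integrators [9,10], at some cost in responsiveness [11]. Cihak and Kilpatrick [12] brought this remedy to bumps. Their staircase firing rate supports several stable amplitudes, larger bumps wander less, and noise causes occasional transitions between levels. They left open the regime of many steps and frequent transitions.

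Holding an amplitude is not enough to encode certainty. An estimate becomes less reliable with time, because the bump wanders and the stimulus may move. An amplitude frozen in a deep well overstates the precision and gives the next cue too little weight. The circuit needs a decay that is slow and also has the correct rate. Stochastic transitions have been proposed as neural timers [13,14], and there are other proposals for generating long time scales without fine tuning [15,16]. To our knowledge, no earlier work determines how much mistuning a calibrated certainty code can tolerate.

We show that transitions on a fine staircase supply the required decay, and that on the cosine ring no monotone firing rate achieves a larger order of tolerance. The scaling has a simple explanation. Averaging over the bump turns steps of size $h$ into amplitude wells of width $h$ and depth $h^{5/2}$. Noise crosses these wells at a useful rate when $h^{5/2}$ equals $\epsilon$ up to a logarithm. A parameter error $\delta$ changes each barrier by about $\delta h$, which is harmless when $\delta h\ll\epsilon$. The tolerance is therefore about $\epsilon^{3/5}$, almost independently of the delay.

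We state the assumptions and results in Section II and build the staircase in Section III. In Section IV we analyze its stochastic dynamics in the full neural field and prove the converse.

## II. MODEL EQUATIONS

### A. Network and mistuning

Activity on the ring $x\in[-\pi,\pi)$ evolves between cues according to
$$du=[-u+w*f(u)]\,dt+\sqrt\epsilon\,dW,\qquad \langle dW(x,t)\,dW(y,t)\rangle=\Gamma(x-y)\,dt. \tag{1}$$
Here $w=\sum_{j\in\mathcal J}w_j\cos jx$ and $\Gamma=\sum_{j\in\mathcal J}\Gamma_j\cos jx$, with $\mathcal J$ finite and all $\Gamma_j>0$. The state space is $X=\operatorname{span}\{\cos jx,\sin jx:j\in\mathcal J\}$. For bounded measurable $f$, Eq. (1) has a unique strong solution [17]. The bump's amplitude is $A=\max u$ and its position is $\Delta=\arg\max u$.

Write $u_+=\max(u,0)$. We assume that the threshold-linear network has a nondegenerate planar attractor of the kind studied in [7].

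**(K)** There are an even $U\in X$ and $a\in(0,\pi)$ with $U=w*U_+$, $U(0)=1$, $U''(0)<0$, $U'<0$ on $(0,a]$, $U(a)=0$, and $U<0$ on $(a,\pi]$. On $X$, the operator $\mathcal L\psi=-\psi+w*(1_{(-a,a)}\psi)$ has null space $\operatorname{span}\{U,U'\}$, and its other eigenvalues are negative.

The Appendix proves (K), after rescaling $w$, whenever $w(0)>0$, $\int w\le0$, and $w'<0$ on $(0,\pi)$. The basic example is the *cosine ring*:
$$\mathcal J=\{1\},\qquad w=\tfrac2\pi\cos x,\qquad \Gamma=U=\cos x.$$
With $U_+'=U'1_{(-a,a)}$, the phase and amplitude diffusion constants are
$$D=\frac{\langle U_+',\Gamma*U_+'\rangle}{\|U_+'\|_2^4}>0,\qquad D_A=\frac{\langle U_+,\Gamma*U_+\rangle}{\|U_+\|_2^4}>0 .$$

A *gain error* of size $\delta$ replaces $f$ by $gf$ with $|g-1|\le\delta$. For nondecreasing $f\ge0$, a *$\delta$-mistuning* is more general. It replaces the weights and the firing rate by any $\tilde w_j$ ($j\in\mathcal J$) and measurable $\tilde f$ with
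$$|\tilde w_j-w_j|\le\delta,\qquad (1-\delta)f(u-\delta)\le\tilde f(u)\le(1+\delta)f(u+\delta). \tag{2}$$
This allows separate errors in every weight, threshold, and step height. It preserves rotation and reflection symmetry.

### B. Task

The stimulus angle $\Theta(t)$ is a Brownian motion with variance rate $q\sigma^2/T$, where $q\ge0$. A *schedule* consists of times $0=s_1\le\dots\le s_n\le s_*$ and strengths $\kappa_i$. At time $Ts_i$ the network receives the cue
$$\Theta_i=\Theta(Ts_i)+\sigma\xi_i/\sqrt{\kappa_i},$$
which adds $\kappa_iU(\cdot-\Theta_i)$ to $u$. The $\xi_i$ are standard normal, all noise sources are independent, and $u=0$ before the first cue. The pair $(A,\Delta)$ is reported at time $Ts_*$.

All limits are taken along a sequence of parameters with $\epsilon>0$, $0<\delta<1$, and
$$T\to\infty,\qquad\sigma\to0,\qquad\sigma T\to\infty,\qquad \epsilon T/\sigma^2\to r\in[0,\infty), \tag{3}$$
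where $q+r>0$. In particular $\epsilon T\to0$. The ratio $r$ compares bump wandering with cue noise.

The target precision $P(s)$ is zero before the first cue and jumps by $\kappa_i$ at $s_i$. Between cues it obeys
$$P'=-v(P),\qquad v(P)=qP^2+rD. \tag{4}$$
Equivalently $(1/P)'=q+rD/P^2$, which adds the variance due to stimulus motion and the variance due to wandering.

Fix $n_0\ge2$ and $P_+\ge3P_->0$. A schedule is *admissible* if $n\le n_0$ and all $\kappa_i$ and all $P(s)$, $0\le s\le s_*$, lie in $[P_-,P_+]$. Admissible schedules last a time $O(T)$.

A sequence of firing rates is **calibrated** under a class of parameter errors if, for every sequence of such errors and of admissible schedules,
$$A-P(s_*)\to0\ \text{ in probability},\qquad \sqrt A\,(\Delta-\Theta)/\sigma\Rightarrow N(0,1)$$
at the report. The firing rate may depend on the task parameters, but not on the schedule or on the errors.

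When $r=0$, Eq. (4) is the Kalman precision equation. With angles lifted to the line and a flat prior, the posterior given all cues is $N(\hat\Theta,\sigma^2/P)$. Each cue updates the mean by $\hat\Theta\mapsto(P\hat\Theta+\kappa_i\Theta_i)/(P+\kappa_i)$. We call the rates **Bayes-optimal** if $(\Delta-\hat\Theta)/\sigma\to0$ in probability, with the same uniformity. This property concerns only the reported angle and assumes nothing about how certainty is represented.

### C. Main results

Define $\delta_c$ as the unique positive solution of
$$T=\delta_c^{-1}\exp\big(\epsilon^{3/2}\delta_c^{-5/2}\big). \tag{5}$$
Put $L=\log(T\delta_c)$. Then $\delta_c=\epsilon^{3/5}L^{-2/5}$ and $L^{2/5}e^L=T\epsilon^{3/5}$. Treating $L\le1$ and $L>1$ separately gives the expression in the abstract.

**Theorem 1.** *Assume (K) and (3). If $\delta/\delta_c\to0$, there are nondecreasing staircase firing rates, each with finitely many steps, that are calibrated under all $\delta$-mistunings. If $r=0$, they are also Bayes-optimal under all $\delta$-mistunings.*

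On the cosine ring the noise-free amplitude obeys $A'=-A+G(A)$, where
$$G(A)=\frac2\pi\int_{-\pi}^{\pi}\cos x\,f(A\cos x)\,dx.$$

**Theorem 2.** *Consider the cosine ring and assume (3). Suppose a sequence of bounded nondecreasing firing rates is calibrated, or (for $r=0$) Bayes-optimal, under all gain errors of size $\delta$. Then:*

*(a) $\delta/\delta_c\to0$.*

*(b) If $\delta T\to\infty$, then $G(A)-A$ eventually takes both signs on each fixed subinterval of $(P_-,P_+-P_-)$. Hence the number of amplitude wells diverges.*

On the cosine ring, calibration is therefore achievable **if and only if** $\delta=o(\delta_c)$. The same holds for Bayes-optimality when $r=0$.

Noise can be essential even when the task is only to report an angle. Take $q=1$, $\sigma=1/\log T$, and $\delta=T^{-2/3}$. With $\epsilon=T^{-2}$, no monotone cosine ring is Bayes-optimal. With the much stronger noise $\epsilon=1/(T\log^3T)$, a staircase network is.

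Below, $c$ and $C$ are positive constants independent of $T,\sigma,\epsilon,\delta$, the schedule, and the mistuning. The symbols $O_P$ and $o_P$ denote orders in probability.

## III. DETERMINISTIC ANALYSIS

### A. Stationary solutions and phase-amplitude coordinates

The vector field $F_0(u)=-u+w*u_+$ vanishes on the surface $\mathcal M=\{SU(\cdot-\phi):S>0\}$. It is smooth near $\mathcal M$, because nearby profiles have exactly two zeros, both simple.

We use the following standard result [18,19]. Suppose a smooth vector field vanishes on a submanifold, and at each point of it the number of Jacobian eigenvalues with negative real part equals the codimension. Then nearby orbits converge to points of the submanifold, and the limit map $\Pi$ is smooth. On the submanifold, $d\Pi$ is the spectral projection onto the tangent space. The use of $\Pi$ to reduce stochastic equations follows Katzenberger [20].

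Write $\Pi(u)=S(u)U(\cdot-\phi(u))$ and $z=u-\Pi(u)$, and measure $z$ by
$$|z|^2=\int_{|x-\phi|<a}z^2\,dx.$$
We work in a fixed thin neighborhood $\mathcal N$ of the part of $\mathcal M$ with $P_-/3\le S\le3P_+$. There,
$$dS[F_0]=d\phi[F_0]=0,\qquad A=S+O(|z|),\qquad \Delta=\phi+O(|z|). \tag{6}$$

The operator $\mathcal L$ is self-adjoint for the $L^2(-a,a)$ inner product on $X$, so its spectral projections are orthogonal. At $u=SU$ this gives
$$dS[\psi]=\frac{\langle U_+,\psi\rangle}{\|U_+\|_2^2},\qquad d\phi[\psi]=-\frac{\langle U_+',\psi\rangle}{S\|U_+'\|_2^2}. \tag{7}$$

Along the flow of $F_0$, the point $\Pi(u)$ is fixed. In the frame $\phi=0$ we have $\dot z=\mathcal Lz+O(|z|^2)$. Since $\Pi(\Pi(u)+z)=\Pi(u)$, the tangential part of $z$ is $O(|z|^2)$. If $\mathcal N$ is thin enough, it follows that
$$d(|z|^2)[F_0]\le-c|z|^2. \tag{8}$$

### B. Construction of the staircase

Let $m_k=\int U_+^k$, $\alpha=rDm_2/m_1$, and $\beta=qm_2/m_3$. Given a step parameter $h$ and a leak $\gamma$, set
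$$Q(u)=\Big(h\big\lfloor u^{4/5}/h+\tfrac12\big\rfloor\Big)^{5/4},\qquad f=\big(Q-\gamma\alpha-\gamma\beta Q^2\big)_+ \tag{9}$$
on $[0,4P_+]$, and extend $f$ by constants. For small $\gamma$, this is a nondecreasing staircase with $O(1/h)$ steps. Its thresholds lie among the points $((k-\frac12)h)^{5/4}$. The exponent $5/4$ will give all wells the same depth.

Let $\operatorname{saw}(t)=t-\lfloor t+\frac12\rfloor$ and
$$Z(t)=-\int_0^\infty\frac{\operatorname{saw}(t-x)}{\sqrt x}\,dx=\sum_{n\ge1}\frac{(-1)^n\sin(2\pi nt-\pi/4)}{\sqrt2\,\pi\,n^{3/2}} .$$
The series shows that $Z$ is nonzero, periodic, of mean zero, and Hölder continuous with exponent $1/2$. Let $Y$ be a periodic primitive of $Z$, and put
$$c_*=\frac{(5/4)^{3/2}}{m_2}\sqrt{\frac2{|U''(0)|}},\qquad\lambda=\frac{5c_*h^{5/2}}{2\epsilon D_A},\qquad\Lambda(\lambda)=\int_0^1e^{\lambda Y}\int_0^1e^{-\lambda Y}.$$
The function $\Lambda$ is continuous, $\Lambda(0)=1$, and $\lambda^{-1}\log\Lambda(\lambda)\to\max Y-\min Y>0$ as $\lambda\to\infty$.

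The wells will slow the leak by the factor $\Lambda$, so we impose
$$\gamma T=\Lambda(\lambda). \tag{10}$$
Assume $\varrho:=\delta/\delta_c\to0$, and split the parameter sequence into two cases.

- *Deep wells,* $e^L>\varrho^{-1/2}$. Then $L\to\infty$ and $L\le\log(1/\epsilon)$. Take $\gamma=\delta_c\max(\sqrt\varrho,1/L)$ and choose $h$ to satisfy (10). Since $e^L/L\le\gamma T\le e^L$, we get $\lambda\asymp L$ and $h\asymp(\epsilon L)^{2/5}=\epsilon/\delta_c$.
- *Shallow wells,* $e^L\le\varrho^{-1/2}$. Then $\delta T\le\sqrt\varrho\to0$. Take $h=\epsilon$ and define $\gamma$ by (10). Here $\lambda\to0$, so $\gamma\sim1/T$.

Set $\omega=h^{3/2}+\gamma$ and $\zeta=\epsilon^{9/20}+C_0\omega$, where $C_0\geq1$ is a constant fixed in Section IV A. In both cases,
$$h,\quad\frac{\gamma h}\epsilon,\quad\frac{\epsilon+\delta+h\sqrt\zeta+\omega\zeta}\gamma,\quad\frac{\zeta+\omega\zeta T+\epsilon T}\sigma,\quad(\omega+\epsilon)\log T\ \longrightarrow0. \tag{11}$$

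To check this, note that (3) gives $\epsilon T=O(\sigma^2)$ and $\epsilon^{9/20}=O(\sigma^{9/10}T^{-9/20})=o(\sigma)$.

For deep wells, $\gamma h/\epsilon\asymp\gamma/\delta_c\to0$ and $\delta/\gamma\le\sqrt\varrho$. Up to powers of $L$, the sizes of $h,\gamma,\omega,\zeta$ are $\epsilon^{2/5},\epsilon^{3/5},\epsilon^{3/5},\epsilon^{9/20}$. Hence $h\sqrt\zeta=o(\gamma)$ and $\omega\zeta=o(\epsilon)$, and the remaining limits follow from $T\le1/\epsilon$.

For shallow wells, (11) follows from $\omega\sim\gamma\sim1/T=o(\sigma)$, $h=\epsilon=o(\gamma)$, and $\delta T\to0$.

### C. Reduced equation for amplitude evolution

Let $\rho(\theta)=\tilde f(\theta)-\theta_+$, where $\tilde f$ is any mistuning of (9). The next lemma shows that only the peak of the bump feels the individual steps. It is an Euler–Maclaurin formula with an endpoint singularity, in the spirit of [21].

**Lemma 3.** *Uniformly for $A$ in a compact subset of $(0,4P_+)$ and for even $E\in C^2$,*
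$$\begin{aligned}\int\rho(A-y^2)E(y)\,dy={}&(\tfrac54)^{3/2}h^{3/2}A^{3/10}Z(A^{4/5}/h)\,E(0)\\&-\gamma\int_{y^2<A}\big[\alpha+\beta(A-y^2)^2\big]E(y)\,dy+o(\gamma)\|E\|_{C^2}.\end{aligned}$$

*Proof.* Normalize $\|E\|_{C^2}=1$, and first take $\tilde f=f$. The left side equals
$$\int_0^A\rho(\theta)(A-\theta)^{-1/2}\hat E(\theta)\,d\theta,$$
where $\hat E(\theta)=E(\sqrt{A-\theta})$ is Lipschitz because $E$ is even. On $[0,A]$,
$$\rho(\theta)=Q(\theta)-\theta-\gamma(\alpha+\beta\theta^2)+O(\gamma h),$$
apart from a further error $O(\gamma)$ on the set $\theta\le C(\gamma+h)$. These errors contribute $o(\gamma)$.

Write $\theta=\chi(\eta)=\eta^{5/4}$ and $\bar\eta=A^{4/5}$. Taylor's formula gives
$$Q(\theta)-\theta=-h\chi'(\eta)\operatorname{saw}(\eta/h)+O(h^2\theta^{-3/5}).$$
This also holds for $\eta<h$, where the explicit terms are all $O(h^{5/4})$. The contribution of $Q(\theta)-\theta$ is therefore
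$$-h\int_0^{\bar\eta}\frac{\operatorname{saw}(\eta/h)}{\sqrt{\bar\eta-\eta}}\,J(\eta)\,d\eta+O(h^2),\qquad J=\chi'^2\sqrt{\frac{\bar\eta-\eta}{A-\chi}}\;\hat E(\chi).$$

The function $J$ has bounded variation and is Lipschitz near $\bar\eta$. Hence $(J(\eta)-J(\bar\eta))/\sqrt{\bar\eta-\eta}$ has bounded variation. Also $\operatorname{saw}(\eta/h)$ has a primitive of size $O(h)$. Integrating by parts, we may replace $J$ by $J(\bar\eta)=\chi'(\bar\eta)^{3/2}E(0)$ and extend the integral to $-\infty$, at a cost $O(h^2)$. This gives the stated formula, since $h^2\le h\sqrt\zeta=o(\gamma)$.

For general $\tilde f$, Eq. (2) gives
$$|\tilde f(\theta)-f(\theta)|\le f(\theta+\delta)-f(\theta-\delta)+C\delta1_{\theta>-\delta}.$$
Apply the case just proved at $A\pm\delta$ with $E=1$. By the Hölder continuity of $Z$, the extra error is $O(\delta+h\sqrt\delta)+o(\gamma)$. This is $o(\gamma)$ by (11). ∎

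For $u\in\mathcal N$ and a fixed small $c$, the set $\{u>-c\}$ is an arc. On it there is a coordinate $x=x(y)$, depending smoothly on $u$, in which $u=A-y^2$. Any integral $\int\rho(u)e\,dx$ with smooth $e$ thus has the form in Lemma 3, with $E$ the even part of $e(x(y))x'(y)$.

The mistuned vector field is
$$\tilde F(u)=F_0(u)+\tilde w*\rho(u)+(\tilde w-w)*u_+ .$$
We apply Lemma 3 to it with three choices of $e$.

First, taking $e$ to be each Fourier mode gives $\tilde F-F_0=O(\omega)$ on $\mathcal N$.

Second, take $e(x)=dS[\tilde w(\cdot-x)]$. By (7) and $w*U_+=U$, this equals $U(x-\phi)/m_2+O(|z|+\delta)$ in $C^2$. Moreover $x'(0)=\sqrt{2/(S|U''(0)|)}+O(|z|)$. Replacing $A$ by $S$ inside $Z$ costs $O(h\sqrt{|z|})$. Our choice of $\alpha$ and $\beta$, together with (11), then gives for $|z|\le\zeta$
$$dS[\tilde F]=b(S)+o(\gamma),\qquad b(S)=c_*h^{3/2}S^{-1/5}Z(S^{4/5}/h)-\gamma v(S). \tag{12}$$

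Third, take $e(x)=d\phi[\tilde w(\cdot-x)]$. For $u\in\mathcal M$ this function is odd about $\phi$, so $E=0$. By smoothness, $\|E\|_{C^2}=O(|z|)$ on $\mathcal N$. The term $d\phi[(\tilde w-w)*u_+]$ also vanishes on $\mathcal M$, so it is $O(\delta|z|)$. Therefore
$$d\phi[\tilde F]=O(\omega|z|)\quad\text{on }\mathcal N. \tag{13}$$

## IV. STOCHASTIC DYNAMICS OF BUMP PHASE AND AMPLITUDE

In Sections IV A–C we prove Theorem 1. The process is stopped if it leaves $\mathcal N$; the estimates will show that this has vanishing probability before the report.

### A. Stochastic phase-amplitude equations

Consider a single delay, of length $O(T)$, that begins with $S=P+o_P(1)$ and $|z|=O_P(\zeta+\sigma^2)$. Itô's formula and (8) give
$$d|z|^2\le(-c|z|^2+C\omega|z|+C\epsilon)\,dt+dM,\qquad d\langle M\rangle\le C\epsilon|z|^2dt,$$
where $M$ is a martingale. Choose $C_0$ so large that the drift is at most $-c|z|^2/2$ whenever $|z|\ge\zeta/2$.

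Until $|z|$ first falls to $\zeta/2$, the process $e^{ct/4}|z|$ is a supermartingale. During this transient,
$$|z|\le O_P(\zeta+\sigma^2)\,e^{-ct/4}.$$
Since $\zeta\ge1/T$, the transient lasts $O_P(\log T)$. The coordinate $S$ has drift $O(\omega+\epsilon)$ and variance rate $O(\epsilon)$, so by (11) it changes by $o_P(1)$ in this time.

Next consider $\exp(c'|z|^2/\epsilon)$ for a small constant $c'$. Its drift is nonpositive when $|z|\ge\zeta/2$, and is at most $(C/\epsilon)e^{c'\zeta^2/(4\epsilon)}$ otherwise. By optional stopping, the probability that $|z|$ returns to $\zeta$ during the rest of the delay is at most
$$(1+CT/\epsilon)\,e^{-3c'\zeta^2/(4\epsilon)}.$$
This tends to zero, because $\zeta^2/\epsilon\ge\epsilon^{-1/10}$ and $T\le1/\epsilon$.

The Itô corrections for $S$ and $\phi$ are $O(\epsilon)$. Equations (7), (12), and (13) now give
$$dS=[b(S)+o(\gamma)]\,dt+dM_S,\qquad d\langle M_S\rangle=\epsilon\,[D_A+O(|z|)]\,dt, \tag{14}$$
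$$d\phi=O(\omega|z|+\epsilon)\,dt+dM_\phi,\qquad d\langle M_\phi\rangle=\epsilon\,[D/S^2+O(|z|)]\,dt. \tag{15}$$
Equation (14) holds while $|z|\le\zeta$, and Eq. (15) holds throughout $\mathcal N$.

### B. Descent through the amplitude states

Put $\nu=\epsilon D_A$ and $R(S)=\lambda Y(S^{4/5}/h)$. Then $b=\frac\nu2R'-\gamma v$. The next lemma is a form of the Lifson–Jackson mobility formula [22]. We prove it because it is needed with a diverging well depth.

**Lemma 4.** *Let $v$ be positive and continuous on $[x_0,x_1]\subset(0,\infty)$, and let*
$$d\xi=\big[\tfrac\nu2R'(\xi)-\gamma v(\xi)\big]dt+\sqrt\nu\,dB.$$
*Suppose $h\to0$, $\gamma h/\nu\to0$, $\nu/\gamma\to0$, and $\gamma T/\Lambda(\lambda)\to1$. Put $\psi(x)=\int_{x_0}^x dy/v(y)$, and let $\tau$ be the exit time from the interval. Then, uniformly in the starting point,*
$$\sup_{t\le\tau}\big|\psi(\xi(t))-\psi(\xi(0))+t/T\big|\to0\quad\text{in probability}.$$

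*Proof.* For continuous $e$, define $\Psi_e$ by $\Psi_e(x_0)=0$ and
$$\Psi_e'(y)=\frac{e^{-R(y)}}{\gamma T}\int_y^{x_1}e(x)\,e^{R(x)}k_y(x)\,dx,\qquad k_y(x)=\frac{2\gamma}\nu\exp\Big(-\frac{2\gamma}\nu\int_y^xv\Big).$$
Direct differentiation shows that the generator of $\xi$ maps $\Psi_e$ to $-e/T$.

Divide the interval into cells, each covering one period of $Y$. Cells have length $O(h)$. The average of $e^{\pm R}$ over a full cell is $(1+O(h))\int_0^1e^{\pm\lambda Y}$, uniformly in $\lambda$. The integral over a partial cell is at most that over the full cell.

Because $\gamma h/\nu\to0$, the kernel $k_y$ varies by a factor $1+o(1)$ on each cell and has mass $o(1)$ there. Its total mass is bounded. Because $\nu/\gamma\to0$, it concentrates at $y$, with mass tending to $1/v(y)$. Hence
$$\Psi_e'(y)=\frac{e^{-R(y)}}{\int_0^1e^{-\lambda Y}}\Big[\frac{e(y)}{v(y)}+o(1)\Big]$$
uniformly for $y$ away from $x_1$. For all $y$, the bracket is bounded by $C\|e\|_\infty$.

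Averaging over cells once more gives $\Psi_e\to\int_{x_0}^{\,\cdot}e/v$ uniformly, and $\|\Psi_e\|_\infty\le C\|e\|_\infty$. Thus $\Psi:=\Psi_1\to\psi$ and $\Xi:=\Psi_{2\Psi}\to\psi^2$ uniformly.

The generator maps $\Psi^2-\Xi$ to $\nu\Psi'^2$. The stopped martingale $\Psi(\xi(t))+t/T$ therefore has expected quadratic variation at most $2\|\Psi^2-\Xi\|_\infty$, which tends to zero. Doob's inequality completes the proof. ∎

Return to Eq. (14). A time change with rate $1+O(\zeta)$ turns $M_S$ into $\sqrt\nu B$. It changes the drift by $O(\omega\zeta)=o(\gamma)$.

Fix a small $\eta>0$. Let $\xi^\pm$ be the diffusions of Lemma 4 with $v$ replaced by $(1\mp\eta)v$, driven by this $B$ and started at the same point as $S$. The difference $S-\xi^+$ is absolutely continuous. It has negative derivative whenever it is close enough to zero, since $b$ is continuous and the error in (14) is eventually smaller than $\eta\gamma\min v/2$. Thus $S\le\xi^+$, and likewise $S\ge\xi^-$.

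Apply Lemma 4 on $[P_-/2,2P_+]$ and let $\eta\to0$. We obtain
$$\sup_t|S(t)-P(t/T)|\to0\quad\text{in probability}, \tag{16}$$
where the supremum is over the delay. Together with Section IV A, this shows that $u$ stays in $\mathcal N$ with probability tending to one.

### C. Phase variance and cue combination

We show by induction that, just before and after each later cue and at the report,
$$S=P+o_P(1),\qquad|z|=O_P(\zeta+\sigma^2),\qquad\sqrt P\,(\phi-\Theta)/\sigma\Rightarrow N(0,1). \tag{17}$$
These statements hold immediately after the first cue. By passing to subsequences, we may assume that the schedules converge.

Over a delay, Sections IV A and IV B preserve the first two statements. The accumulated drift in (15) is
$$O_P\big(\omega(\zeta+\sigma^2)+\omega\zeta T+\epsilon T\big)=o_P(\sigma).$$
By (16), the quadratic variation of $(M_\phi-\Theta)/\sigma$ over the delay converges in probability to $\int(q+rD/P^2)\,ds$. By (4), this is the increase in $1/P$. The martingale central limit theorem shows that the increment is asymptotically normal with this variance and asymptotically independent of the past. The third statement is therefore preserved.

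At a cue we have $\Theta_i-\phi=O_P(\sigma)$. Put $\bar\phi=(S\phi+\kappa_i\Theta_i)/(S+\kappa_i)$. Taylor expansion gives
$$u+\kappa_iU(\cdot-\Theta_i)=(S+\kappa_i)\,U(\cdot-\bar\phi)+O_P(\zeta+\sigma^2).$$
Since $\Pi$ is smooth, the first two statements hold after the cue, and the new phase is
$$\frac{P\phi+\kappa_i\Theta_i}{P+\kappa_i}+o_P(\sigma). \tag{18}$$
Its error is asymptotically normal with variance $\sigma^2/(P+\kappa_i)$. This completes the induction. Calibration follows from (6) and (17), since $\zeta+\sigma^2=o(\sigma)$.

If $r=0$, then $\langle M_\phi\rangle=O(\epsilon T)=o(\sigma^2)$, so the phase moves by $o_P(\sigma)$ during each delay. Equation (18) is the Kalman update, and hence $\Delta=\hat\Theta+o_P(\sigma)$. This proves Theorem 1. ∎

### D. Sensitivity of mean transition times

We now consider the cosine ring with an arbitrary bounded nondecreasing $f$. At gain $g$, the amplitude exactly satisfies
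$$dA=\Big[-A+gG(A)+\frac\epsilon{2A}\Big]dt+\sqrt\epsilon\,dB. \tag{19}$$
Writing $f$ as a superposition of steps gives
$$G(A)=\frac4\pi\int(1-\theta^2/A^2)_+^{1/2}\,df(\theta).$$
So $G$ is continuous, nonnegative, bounded, and nondecreasing. In terms of the squared amplitude $y$, define
$$\Phi(y)=\frac4\pi\int(y-\theta^2)_+^{1/2}\,df(\theta),\qquad H(y)=\Phi(y)-y\qquad(y\in\mathbb R),$$
so that $\Phi(A^2)=AG(A)$.

Fix levels $0<A_0<A_1<A_2<A_3$ and put $y_i=A_i^2$. For $i>j$, let $\mathcal T_g(i,j)$ be the mean time spent below $A_3$ while passing from $A_i$ down to $A_j$. The Green's function formula for one-dimensional diffusions [23] gives
$$\mathcal T_g(i,j)=\frac1{2\epsilon}\int_{y_j}^{y_i}\frac{dy}y\int_y^{y_3}dy'\,\exp\Big(\frac1\epsilon\int_y^{y'}\frac{g\Phi(x)-x}x\,dx\Big). \tag{20}$$

The following inequality is not asymptotic. It says that any slow descent is sensitive to gain, whether or not it uses wells.

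**Proposition 5.** *Suppose $\epsilon T\le1$, $K^{-1}\le G\le K$ on $[A_0,A_3]$, $\mathcal T_1(2,1)\ge T/K$, and $\mathcal T_1(3,0)\le KT$. Then, for all $\delta>0$,*
$$\frac{\mathcal T_{1+\delta}(2,1)}{\mathcal T_1(2,1)}\ge1+c\,\frac\delta{\delta_c},$$
*where $c>0$ depends only on $K$ and the levels $A_i$.*

*Proof.* Normalize the integrand of $\mathcal T_1(2,1)$ in (20) to a probability law for $(y,y')$. Let $\ell$ be twice the mean of $y'-y$. The ratio in the proposition is the mean of $\exp\big(\frac\delta\epsilon\int_y^{y'}\Phi(x)\,dx/x\big)$, so it is at least $1+c\delta\ell/\epsilon$.

It remains to prove $\ell\ge c\epsilon/\delta_c$. Since $\epsilon/\delta_c\le\epsilon T\le1$, we may assume that $\ell$ is smaller than a fixed constant.

*Step 1: a mean-value inequality.* For $k>0$, the probability density $p(x)=\frac32k^{3/2}(k+x)^{-5/2}$ on $x\ge0$ has mean $2k$. For $d\ge0$, integration by parts gives
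$$\int_0^d\sqrt{d-x}\;p(x)\,dx=\frac{d^{3/2}}{d+k}\ge(d-2k)_+^{1/2}.$$
The inequality holds because $(d-2k)(d+k)^2=d^3-3k^2d-2k^3$. Take $d=y+2k-\theta^2$ and integrate against the positive measure $df$. Using the mean of $p$ for the linear part of $H$, we obtain
$$H(y)\le\int_0^\infty H(y+2k-x)\,p(x)\,dx. \tag{21}$$

*Step 2: large upward drift forces a barrier.* Let $V'(y)=H(y)/y$. Set $k=3y_3\ell/y_1$ and $d_0=y_1-y_0$. For $y\in[y_1,y_2+\ell]$, put $\bar y=y+2k$, which is at most $y_3$ when $\ell$ is small.

The part of (21) with $x>d_0$ is at most $Ck^{3/2}$, because $H(\bar y-x)\le C+x$. On $[0,d_0]$ the integrand is $V'(\bar y-x)\mu(x)$, where $\mu(x)=(\bar y-x)p(x)$. This weight satisfies
$$0\le-\mu'\le C/k^2,\qquad\mu(0)\le\frac{3y_3}{2k},\qquad0\le\mu(d_0)\le Ck^{3/2}.$$
Integrating by parts gives
$$\frac{2\ell}{y_1}H(y)\le C\ell^{5/2}+\int_0^{d_0}n(x)\,[V(\bar y)-V(\bar y-x)]\,dx,$$
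where $n=-2\ell\mu'/y_1$ obeys $0\le n\le C/\ell$ and $\int n\le1$.

Define $\mathcal E(y)=\exp\big(\ell H_+(y)/(y_1\epsilon)\big)$. Jensen's inequality yields
$$\mathcal E(y)^2\le e^{C\ell^{5/2}/\epsilon}\Big[1+\frac C\ell\int_0^{d_0}e^{[V(\bar y)-V(\bar y-x)]/\epsilon}\,dx\Big].$$
Integrate over $y$. Since $y_0\le\bar y-x\le\bar y\le y_3$, Eq. (20) bounds the resulting double integral by $C\epsilon\mathcal T_1(3,0)$. Thus
$$\int_{y_1}^{y_2+\ell}\mathcal E^2\le Ce^{C\ell^{5/2}/\epsilon}\,(1+\epsilon T/\ell). \tag{22}$$

*Step 3: narrow barriers cannot give a long delay.* By Markov's inequality, at least half of $\mathcal T_1(2,1)$ comes from pairs with $y'-y\le\ell$. For such pairs, Jensen's inequality gives $e^{[V(y')-V(y)]/\epsilon}\le\ell^{-1}\int_y^{y+\ell}\mathcal E$. Hence
$$\epsilon T\le C\ell\int_{y_1}^{y_2+\ell}\mathcal E .$$
Cauchy–Schwarz and (22) imply
$$(\epsilon T/\ell)^2\le Ce^{C\ell^{5/2}/\epsilon}(1+\epsilon T/\ell),$$
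and therefore
$$T\le\frac{C\ell}\epsilon\,e^{C\ell^{5/2}/\epsilon}.$$

For $\delta'=\epsilon/(C'\ell)$ with $C'$ large, this gives $T\le\delta'^{-1}\exp(\epsilon^{3/2}\delta'^{-5/2})$. The right side decreases in $\delta'$, so (5) implies $\delta'\le\delta_c$. That is, $\ell\ge\epsilon/(C'\delta_c)$. ∎

### E. Limits of robustness

We now prove Theorem 2. Let $P_{\bar A}(s)$ solve (4) from the initial value $\bar A$.

*Step 1: the amplitude must follow Eq. (4).* We claim that the solution of (19) started at $\bar A$ satisfies
$$A(t)-P_{\bar A}(t/T)\to0\quad\text{in probability}, \tag{23}$$
uniformly over $|g-1|\le\delta$, $\bar A\in[P_-,P_+-P_-]$, and times with $P_{\bar A}(t/T)\ge P_-$. For calibrated rates, this is the definition applied to one cue.

For Bayes-optimal rates, present a second cue of strength $\kappa=P_-$ at time $t$ and report at once. Rotate so that $\Theta_1=0$, and write the state just before the second cue as $u_1\cos x+u_2\sin x$. Then $\Theta_2=\sigma\xi$, where $\xi$ is normal, independent of $(u_1,u_2)$, and has variance bounded above and below.

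Put $P=P_{\bar A}(t/T)$ and $k=\kappa/(P+\kappa)$. Optimality says
$$\arg(u_1+iu_2+\kappa e^{i\sigma\xi})=\sigma k\xi+o_P(\sigma).$$
Multiply the complex number by $e^{-i\sigma k\xi}$ and take its imaginary part. This gives
$$u_2/\sigma+k\xi(P-u_1)=o_P(1+A(t)).$$
The same relation holds with an independent copy of $\xi$. Subtracting the two gives $u_1-P=o_P(1+A(t))$, and then $u_2=o_P(1+A(t))$. Since $A(t)^2=u_1^2+u_2^2$, claim (23) follows.

*Step 2: passage times converge.* Let $I\subset(P_-,P_+-P_-)$ be a compact interval so short that $\int_Idx/v<\int_{P_-}^{\min I}dx/v$. Fix $A_-<\bar A<A_+$ in $I$, and put $s=\int_{A_-}^{\bar A}dx/v$. Start at $\bar A$, and let $\tau_\pm$ be the hitting times of $A_\pm$. Then, uniformly in $g$,
$$\tau_-/T\to s\ \text{ in probability},\qquad\mathbb P(\tau_+<\tau_-)\to0. \tag{24}$$

Indeed, for small $\eta>0$, Eq. (23) gives $\tau_-\le T(s+\eta)$ with probability tending to one. On the event $\tau_-\le T(s-\eta)$, the strong Markov property and (23) give $A(T(s-\eta))\le A_-+o_P(1)$. This conflicts with (23) for the start $\bar A$, so the event has vanishing probability. Similarly, $\tau_+\le T(s+\eta)$ would give $A(T(s+\eta))\ge P_{A_+}(s+\eta)-o_P(1)$, which again conflicts with (23).

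*Step 3: the drift cannot be large and of one sign.* Suppose that, along a subsequence, the drift in (19) has one sign and magnitude at least $b_0$ on a fixed subinterval of $I$, with $b_0T\to\infty$. Optional stopping bounds the mean exit time from that subinterval by $C/b_0=o(T)$. This contradicts (24).

Part (b) follows. If $G(A)\ge A$ on a subinterval, the drift there at gain $1+\delta$ is at least $\delta P_-$. If $G(A)\le A$, the drift at gain $1-\delta$ is at most $-\delta P_-+O(\epsilon)$. Both are excluded when $\delta T\to\infty$, since $\epsilon T\to0$.

*Step 4: apply Proposition 5.* Choose $A_0<A_1<A_2<A_3$ in the interior of $I$. Because $G$ is nondecreasing, Step 3 at $g=1$ gives $G(A_0)\ge P_-/2$ and $G(A_3)\le2P_+$ eventually.

From any point of $[A_0,A_3]$, the hitting time of $A_0$ is stochastically no larger than it is from $A_3$. By (24), it is at most $CT$ with probability at least $1/2$. Apply the strong Markov property whenever the time spent below $A_3$ has grown by another $CT$. This shows that the time spent below $A_3$ before hitting $A_0$, divided by $T$, has uniformly geometric tails.

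It follows that $\mathcal T_1(3,0)\le CT$. Uniform integrability and (24) also give
$$\mathcal T_g(2,1)/T\to\int_{A_1}^{A_2}\frac{dx}{v(x)}\qquad\text{for both }g=1\text{ and }g=1+\delta.$$
The hypotheses of Proposition 5 thus hold with a fixed $K$, and the ratio in it tends to one. Therefore $\delta/\delta_c\to0$. ∎

## V. DISCUSSION

Noise-driven amplitude transitions were treated in [12] as a way in which a stored certainty degrades. Our results show that they can also keep it correct. The circuit (9) has a leak much larger than its parameter errors, so those errors barely change the leak. Its wells then slow the descent by a controlled factor until it matches the rate at which the estimate loses precision. On the cosine ring, any monotone firing rate that tolerates errors much larger than $1/T$ must have wells throughout the interior range described in Theorem 2(b). The same theorem sets a limit: quantization relaxes the need for tuning, but the tolerance still vanishes in the limit (3).

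The design uses the noise level, but only to logarithmic accuracy. Since $|\partial_\lambda\log\Lambda|\le\max Y-\min Y$, a relative error $o(1/\log(1/\epsilon))$ in $\epsilon$ changes $\Lambda$ by a factor $1+o(1)$. Lemma 4 allows this.

Several restrictions remain. The results are asymptotic and concern a bounded number of brief, precise cues. The mistunings preserve spatial symmetry, so we do not address the positional drift caused by heterogeneity. We have verified (K) for the monotone kernels in the Appendix, but not for the particular difference of von Mises functions used in [12]. The converse is proved only for the cosine ring. Other kernels, hysteretic units, or additional slow variables may permit larger errors.

## APPENDIX: KERNELS SATISFYING (K)

Let $w$ be an even trigonometric polynomial with $w(0)>0$, $\int w\le0$, and $w'<0$ on $(0,\pi)$.

*Existence and shape.* Maximize $\langle\rho,w*\rho\rangle$ over $\rho\ge0$ with $\|\rho\|_2\le1$. The form has finite rank, so a maximizer exists. The maximum is positive because $w(0)>0$; rescale $w$ so that it equals one. For a symmetric decreasing kernel on the circle, symmetric decreasing rearrangement of $\rho$ does not lower the form [24]. We may therefore take $\rho$ even and nonincreasing on $(0,\pi)$. It is nonconstant because $\int w\le0$.

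The first-order condition is $\rho=U_+$ with $U=w*\rho$. Writing $\rho$ as a superposition of indicators of centered arcs gives a nonzero positive measure $\mu$ on $(0,\pi)$ such that
$$U'(x)=\int[w(x+y)-w(x-y)]\,d\mu(y)<0\quad(0<x<\pi),\qquad U''(0)=2\int w'\,d\mu<0.$$
Since $U(0)>0$ and $\int U\le0$, the function $U$ has exactly one zero $a\in(0,\pi)$. Normalize $U(0)=1$.

*Spectrum.* For continuous $\psi$ compactly supported in $(-a,a)$, the function $\rho+t\psi$ is nonnegative for small $|t|$. Maximality gives $\langle\psi,w*\psi\rangle\le\|\psi\|_2^2$. By density, $\mathcal L$ has no positive eigenvalue. It remains to identify its null space, which contains $U$ and $U'$.

On odd functions, $\mathcal L+1$ acts on $(0,a)$ with the positive kernel $w(x-y)-w(x+y)$. The function $-U'$ is a positive eigenfunction with eigenvalue one. By the Perron–Frobenius theorem for positive kernels, this eigenvalue is simple.

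Finally, let $\psi$ be an even null vector. Differentiating its equation gives
$$\psi'=w*(1_{(-a,a)}\psi')+\psi(a)\,[w(\cdot+a)-w(\cdot-a)].$$
Pairing with $U_+'$ yields $\psi(a)U'(a)=0$, so $\psi(a)=0$. Then $\psi'$ is an odd null vector and hence a multiple of $U'$. As $\psi$ and $U$ both vanish at $a$, $\psi$ is a multiple of $U$. This proves (K). ∎
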